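\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\minmax}{(min,max)-product}
\newcommand{\restricted}{restricted T-(min,max)-product}
\newcommand{\Visit}{\texttt{Visit}}
\newcommand{\Stage}{\texttt{Stage}}
\newcommand{\Cover}{\texttt{Cover}}
\newcommand{\Ot}{\tilde O}

\title{A Structure-Preserving Reduction for APSP:\\ Node Weights and the (min,max)-Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the node-weighted APSP problem the goal is to compute all distances in a directed graph in which the edges leaving each vertex have a common weight.
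In such a graph, one Bellman--Ford round from all sources is a special case of the (min,max)-product.
However, the classical reductions from APSP to matrix products destroy this structure, and the known substitutes lose polynomial factors.

This paper removes the loss for every structure that is inherited by submatrices.
Let $G$ be a directed graph with $n$ vertices and nonnegative real weights, and let $c\ge2$.
Suppose that for every $b$, the (min,+)-product of an arbitrary $b\times b$ matrix with a submatrix of the weight matrix of $G$ of size at most $b\times b$ can be computed in $\Ot(b^c)$ time.
We show that APSP on $G$ can then be solved in $\Ot(n^c)$ time, even if every source starts from its own arbitrary vector of initial labels.
The reduction is deterministic, and its overhead does not depend on the weights.

As a consequence, node-weighted APSP, with nonnegative real weights or polynomially bounded integer weights of either sign, reduces with no loss in the exponent to the restricted target-(min,max)-product of Barr, Kopelowitz, Porat and Roditty.
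They proved this for weights in $\{-1,0,1\}$.
When initial labels are allowed, the two problems are equivalent.
We obtain an $O(n^{2.5886})$ time algorithm for node-weighted APSP, which improves on the algorithm of Abboud, Fischer, Jin, Vassilevska Williams and Xi [STOC 2025] under the same bounds for matrix multiplication.
\end{abstract}

\newpage
\section{Introduction}
Let $G=(V,E,w)$ be a directed graph on $n$ vertices, without loops.
Its \emph{weight matrix} $W$ has $w_{uv}=w(u,v)$ if $(u,v)\in E$, and $w_{uv}=\infty$ otherwise.
The \emph{all-pairs shortest paths} (APSP) problem asks for the matrix $W^*$ of distances in $G$.
We write matrices in uppercase and their entries in lowercase.
The \emph{(min,+)-product} $C=A\star B$ is given by $c_{ij}=\min_k\{a_{ik}+b_{kj}\}$.

A classical theorem says that APSP is no harder than one (min,+)-product~\cite{FM71,Munro71,AHU74}.
Every improvement for the product, including the recent truly subcubic algorithm of Alman and Vassilevska Williams~\cite{AV26}, therefore carries over to APSP.
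Much faster products are known when one of the two factors is \emph{structured}, but here the classical theorem does not help.
Its proof multiplies distance matrices of subgraphs, and these lose the structure of $W$.
Whether a fast product with $W$ gives an equally fast APSP algorithm has thus been studied one class at a time.
We describe two classes: in the first the answer is known to be positive, and in the second it is not.

\paragraph{$\{-1,0,1\}$-APSP and \minmax{}.}
The \emph{\minmax{}} $C=A\ovee B$ is given by $c_{ij}=\min_k\max(a_{ik},b_{kj})$.
Barr, Kopelowitz, Porat and Roditty~\cite{BKPR19} reduced APSP with weights in $\{-1,0,1\}$ to $O(\log n)$ ordinary matrix products and instances of the following special case.

\begin{definition}[Restricted T-(min,max)-product~\cite{BKPR19}]\label{def:restricted}
The input consists of $A\in\mathbb R^{n\times n}$, $B\in\{-\infty,\infty\}^{n\times n}$ and a target $T\in\mathbb R^{n\times n}$, with the promise that $T\le A\ovee B$ entrywise.
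The goal is to report the entries in which equality holds.
\end{definition}

Lincoln, Polak and Vassilevska Williams~\cite{LPV20} independently reduced unweighted directed APSP to \minmax{}.
Both reductions need small weights.
The first follows Seidel~\cite{Seidel95} and Alon, Galil and Margalit~\cite{AGM97} in halving all distances and then recovering their parities.
The second cuts a shortest path into two parts of almost the same weight.

\paragraph{Node-weighted APSP.}
A \emph{$d$-weights graph} is a directed graph in which the edges leaving each vertex have at most $d$ distinct weights.
The case $d=1$ is that of \emph{node-weighted} graphs, and the case $d=3$ includes all graphs with weights in $\{-1,0,1\}$.
In a node-weighted graph, a product $A\star W$ reduces to $O(\log n)$ instances of Definition~\ref{def:restricted}.
The difficulty is in going from one product to paths with many edges.

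Chan~\cite{Chan10} and Yuster~\cite{Yuster09} perform $h$ products in sequence and handle paths with more than $h$ edges by a hitting set.
This turns an $n^c$ time product into an $\Ot(n^{(3+c)/2})$ time algorithm for APSP.\footnote{The $\Ot$ notation hides factors that are polylogarithmic in $n$. The exponent of multiplying an $n^x\times n^y$ matrix by an $n^y\times n^z$ matrix is $\omega(x,y,z)$, and $\omega=\omega(1,1,1)$.}
Abboud, Fischer, Jin, Vassilevska Williams and Xi~\cite{AFJVX25} introduced a hierarchy of hitting sets and reached $\Ot(n^{(3+\omega)/2})$ time, with a further gain from rectangular matrix multiplication.
One level of their algorithm performs $h$ successive products of shape $(n/h)\times n\times n$.
With a black box for square products this costs $h^{3-c}n^c$, and indeed their bound for APSP is polynomially larger than the known bound for a single product.

\subsection{Our Results and Algorithmic Overview}
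We prove a version of the classical theorem in which the second factor of every product is a submatrix of $W$ itself.
It applies to a more general problem, in which each source is a vector of initial labels.

\begin{definition}[Seeded APSP]
The input is a graph $G$ and a matrix $S\in(\mathbb R\cup\{\infty\})^{n\times n}$ of \emph{seeds}, whose columns are indexed by $V$.
The output is $S\star W^*$.
\end{definition}

APSP is the case in which $S$ has $0$ on the diagonal and $\infty$ elsewhere.

\begin{definition}[Block product]
A \emph{block product of size $b$} for $G$ is a product $A\star W[U,U']$, where $U,U'\subseteq V$ have at most $b$ vertices each, and $A$ is an arbitrary matrix over $\mathbb R\cup\{\infty\}$ with at most $b$ rows.
\end{definition}

A \emph{potential} is a function $p:V\to\mathbb R$ with $w(u,v)+p(u)-p(v)\ge0$ for every edge.
If the weights are nonnegative then $p=0$ is a potential.
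A time bound $\mathcal T$ is \emph{regular} if $\mathcal T(b)/b^2$ is positive and nondecreasing, and $\mathcal T(2b)=O(\mathcal T(b))$.
For example, $b^c$ is regular for every $c\ge2$, and remains so when multiplied by a nonnegative power of $\log 2b$.
Our main theorem is proven in Section~\ref{sec:reduction}.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given a directed graph $G$ with real weights and a potential, solves seeded APSP on $G$ using $\Ot(n^2)$ time and, for each power of two $b=O(n)$, a total of $O((n/b)^2\log^6 n)$ block products of size $b$.
In particular, if block products of size $b$ for $G$ cost $\mathcal T(b)$ time, where $\mathcal T$ is regular, then seeded APSP on $G$ costs $\Ot(\mathcal T(n))$ time.
\end{theorem}

The algorithm does not need to know why the block products are cheap.
It applies to $d$-weights graphs, to the geometrically weighted graphs of~\cite{Chan10}, and to any other class whose structure passes to submatrices.
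In Section~\ref{sec:weights} we derive the following theorem.
It extends the reduction of~\cite{BKPR19} to large and real weights, and identifies a graph problem that is equivalent to their product.

\begin{theorem}\label{thm:weights}
Let $\mathcal T$ be regular.
\begin{enumerate}
\item If \restricted{} can be solved in $\mathcal T(n)$ time, then seeded APSP on $d$-weights graphs can be solved in $\Ot(d\,\mathcal T(n))$ time.
This holds for nonnegative real weights, and for integer weights of absolute value $n^{O(1)}$ with negative cycles allowed.
\item If seeded APSP on unweighted directed graphs can be solved in $\mathcal T(n)$ time, then \restricted{} can be solved in $O(\mathcal T(n))$ time.
\end{enumerate}
Both reductions are deterministic.
\end{theorem}

Combining the first part with the product algorithm of~\cite{BKPR19} and the rectangular matrix multiplication bounds of Uzna\'nski~\cite{Uznanski26} gives the following; see Appendix~\ref{app:time}.

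\begin{corollary}\label{cor:time}
APSP on $d$-weights graphs, with nonnegative real weights or polynomially bounded integer weights, can be solved deterministically in $O(d\,n^{2.5886})$ time.
\end{corollary}

For $d=1$, the formula of~\cite{AFJVX25} gives the exponent $2.5986\ldots$ under the same matrix multiplication bounds.
Moreover, any future improvement for the product now transfers in full to node-weighted APSP, all the way down to exponent $2$.

Bringmann, K\"unnemann and W\k{e}grzycki~\cite{BKW19} proved that, for $c\ge 2$, \minmax{} can be solved in $\Ot(n^c)$ time if and only if $(1+\epsilon)$-approximate APSP on directed graphs with positive floating-point weights can be solved in strongly polynomial time $\Ot(n^c/\mathrm{poly}(\epsilon))$.
Since a \minmax{} solves the restricted problem, we obtain a reduction from exact distances to approximate distances.

\begin{corollary}
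If either of these two equivalent statements holds for some $c\ge2$, then exact node-weighted APSP, with nonnegative real weights or polynomially bounded integer weights, can be solved in $\Ot(n^c)$ time.
\end{corollary}

We remark that the second part of Theorem~\ref{thm:weights} uses the seeds, and we do not show a reduction from the product to node-weighted APSP without seeds.
Also, for weights in $\{-1,0,1\}$, Zwick's algorithm~\cite{Zwick02} and its improvement in~\cite{AV26} remain faster than Corollary~\ref{cor:time}.

\paragraph{Overview.}
In an acyclic graph every shortest path moves forward in a topological order, so one pass over this order serves all sources together.
We construct a substitute for general graphs.
It is a \emph{tape} of $O(n)$ cells, each holding a vertex, where a vertex may appear more than once.
The tape does not depend on the source.
Each source moves its own \emph{head} back and forth along the tape, so that the head meets the vertices of every shortest path in the correct order.
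The main point is that the head needs to cross each boundary between cells only polylogarithmically many times.
The reason is that the distances from a source to a cluster of small diameter lie in a short interval, and so the source needs the cluster only during a short part of its search.

When the head crosses the midpoint of a dyadic interval of cells, the source relaxes all edges from the half that it leaves to the half that it enters.
Thus all sources use the same family of submatrices of $W$, and each source uses each of them only a few times.
Different sources need the submatrices in different orders, but a simple schedule groups their requests into few block products.

\paragraph{Related techniques.}
Our clusters are built from the \emph{path covers} of Haeupler, Jiang and Saranurak~\cite{HJS25} and the closely related padded decompositions of Li~\cite{Li25}.
Lemma~\ref{lem:cover} is a version of their constructions for dense graphs.
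Visiting a hierarchy of clusters with intervals of distance values goes back to Thorup~\cite{Thorup99}, and to Hagerup~\cite{Hagerup00} and Pettie~\cite{Pettie04} for directed graphs.
Orders in which short paths have small total displacement were used for approximate dynamic distances by Bernstein, Probst Gutenberg and Wulff-Nilsen~\cite{BGW20}, and a layout of overlapping pages appears in recent work on external memory~\cite{EM26}.

The closest use of matrix products is by Saha, Xu and Ye~\cite{SXY26}.
For undirected graphs with small integer weights, they observe that a cluster of small diameter meets few distance layers, and they let sources wait at a cluster until a batch forms.
They also treat acyclic directed graphs with small weights.
We use both of their ideas.
The new ingredient is the tape, which handles directed cycles and real weights of any aspect ratio without multiplying the overheads of different levels of the hierarchy.

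\section{Preliminaries}
We assume that $n\ge2$, and we fix
\[
\Lambda=\lceil\log_2 n\rceil,\qquad \beta=\frac1{8\Lambda^2},\qquad \lambda=2\lceil\log_{1+\beta}n\rceil+2=O(\log^3n).
\]
The reduction compares, adds and subtracts real numbers, and multiplies and divides them by integers of polylogarithmic magnitude, at unit cost.
If the weights, seeds and potential are polynomially bounded integers, then all finite values that arise are polynomially bounded multiples of $1/(16\lambda)$, and the block products have integer entries.

\paragraph{Lengths.}
Given a potential $p$, the \emph{length} of an edge is $\ell(u,v)=w(u,v)+p(u)-p(v)\ge0$.
For $U\subseteq V$, let $d_U(u,v)$ be the distance under $\ell$ in the induced subgraph $G[U]$.
Notice that $d_V\le d_U$.
For negative integer weights we find a potential using the following result.

\begin{lemma}[\cite{HJS25,Li25}]\label{lem:negative}
For a directed graph with $k\le n$ vertices and integer weights of absolute value $n^{O(1)}$, one can deterministically compute a potential, or report that there is a negative cycle, in $\Ot(k^2)$ time.
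\end{lemma}

\paragraph{Covers.}
A single vertex counts as a path.
To \emph{cut} a path means to partition its sequence of vertices into consecutive subpaths.

\begin{definition}[$\delta$-cover]
A sequence $(Y_1,\dots,Y_k)$ of subsets of $U$ is a \emph{$\delta$-cover} of $U$ if every path in $G[U]$ of length at most $\delta$ can be cut into subpaths that lie, in order, in sets $Y_j$ with strictly increasing indices.
\end{definition}

\begin{lemma}[After~\cite{HJS25,Li25}]\label{lem:cover}
Given $U\subseteq V$ and $\delta>0$, one can deterministically compute in $\Ot(|U|^2)$ time a $\delta$-cover $(Y_1,\dots,Y_k)$ of $U$ by nonempty sets such that
\begin{enumerate}
\item $d_U(u,v)\le\lambda\delta$ whenever $u$ and $v$ belong to the same set $Y_j$, and
\item $\sum_j|Y_j|\le2^{1/\Lambda}|U|$.
\end{enumerate}
\end{lemma}

A complete proof is given in Appendix~\ref{app:cover}.

\section{Reducing Seeded APSP to Block Products}\label{sec:reduction}

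\subsection{The Tape}\label{sec:tape}
We build a rooted tree of \emph{clusters}.
Each cluster is a nonempty set of vertices, and the root is $V$.
Different nodes of the tree are regarded as different clusters even if their sets are equal.

If $G[X]$ is not strongly connected, then the children of the cluster $X$ are the strongly connected components of $G[X]$, in topological order.
For the rest of the construction, suppose that $G[X]$ is strongly connected.
We choose a center, remove the vertices that are far from it one scale at a time, and break the remaining core into small sets.

\paragraph{Stages.}
For a \emph{center} $c\in X$, to be chosen below, let
\[
f(v)=d_X(c,v),\qquad g(v)=d_X(v,c),\qquad \rho(v)=\max(f(v),g(v)).
\]
Let $q=q(c)$ be the smallest value such that more than $\frac34|X|$ vertices of $X$ satisfy $\rho(v)\le q$.
We define sets $X=X_0\supset X_1\supset\dots\supset X_m$, one for each \emph{stage}.
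Given $X_k$, let
\[
r_k=\max_{v\in X_k}\rho(v),\qquad \delta_k=\frac{r_k}{8\lambda}.
\]
If $r_k\le4q$ then $m=k$ and we stop.
Otherwise, choose $\theta$ and $\theta'$ from $\{r_k/4+t\delta_k: t=0,\dots,2\lambda-1\}$ so that
\begin{equation}\label{eq:thresholds}
\begin{aligned}
|\{v\in X_k: f(v)>\theta\}|&\le(1+\beta)\,|\{v\in X_k: f(v)>\theta+\delta_k\}|,\\
|\{v\in X_k: g(v)>\theta'\}|&\le(1+\beta)\,|\{v\in X_k: g(v)>\theta'+\delta_k\}|.
\end{aligned}
\end{equation}
Such values exist.
Indeed, if one of the inequalities failed for every $t$, then its left side would be at least $1$ for $t=2\lambda-1$, and hence at least $(1+\beta)^{2\lambda-1}>n$ for $t=0$.
Now let
\begin{align*}
L_k&=\{v\in X_k: f(v)>\theta\},\\
X_{k+1}&=\{v\in X_k: f(v)\le\theta+\delta_k\text{ and }g(v)\le\theta'+\delta_k\},\\
R_k&=\{v\in X_k: f(v)\le\theta+\delta_k\text{ and }g(v)>\theta'\}.
\end{align*}

\begin{lemma}\label{lem:stage}
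For every $k<m$:
\begin{enumerate}
\item $(L_k,X_{k+1},R_k)$ is a $\delta_k$-cover of $X_k$.
\item $c\in X_{k+1}$ and $r_{k+1}\le r_k/2$. In particular $X_{k+1}\ne X_k$, and $L_k\cup R_k\neq\emptyset$.
\item Each of $L_k$ and $R_k$ has fewer than $\frac14|X|$ vertices.
\item $|L_k|+|R_k|\le(1+2\beta)\,|X_k\setminus X_{k+1}|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a path in $G[X_k]$ of length at most $\delta_k$.
The part before its first vertex with $f\le\theta$ (the whole path, if there is no such vertex) lies in $L_k$.
All remaining vertices have $f\le\theta+\delta_k$.
Among them, those up to and including the last vertex with $g\le\theta'$ have $g\le\theta'+\delta_k$, and so they lie in $X_{k+1}$.
The rest lie in $R_k$.
This proves the first claim.

The second claim holds because $r_k>0$ and both $\theta+\delta_k$ and $\theta'+\delta_k$ are at most $r_k/2$.
The third holds because every vertex of $L_k\cup R_k$ has $\rho>r_k/4>q$.

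For the fourth, count first the vertices of $L_k$ with $f>\theta+\delta_k$ and the vertices of $R_k$ with $g>\theta'+\delta_k$.
These two sets partition $X_k\setminus X_{k+1}$.
The other vertices of $L_k$ have $\theta<f\le\theta+\delta_k$, and the other vertices of $R_k$ have $\theta'<g\le\theta'+\delta_k$.
By~\eqref{eq:thresholds}, there are at most $\beta|X_k\setminus X_{k+1}|$ vertices of each of these two kinds.
\end{proof}

The nonempty sets among $L_k$ and $R_k$, for $k<m$, are children of $X$.
If $r_m>0$, then we also apply Lemma~\ref{lem:cover} to $X_m$ and $\delta_m$.
The resulting sets, in their order, are further children of $X$, called its \emph{core children}.
If $r_m=0$, then there are no core children.
For example, a cluster with a single vertex has $m=0$ and $r_0=0$, and is a leaf.

\paragraph{Choosing the center.}
The next lemma ensures that the core children are small as well.

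\begin{lemma}\label{lem:center}
In $\Ot(|X|^2)$ time one can find a center for which the construction above produces only children with at most $\frac34|X|$ vertices, and compute these children.
\end{lemma}
\begin{proof}
Let $\tau\ge0$ be the smallest value such that the edges of $G[X]$ of length at most $\tau$ form a graph on $X$ with a strongly connected component of more than $\frac34|X|$ vertices.
We find $\tau$ by a binary search over $0$ and the edge lengths.
Start with a center $c$ in this component, so that $q(c)\le|X|\tau$, and carry out the construction.

By Lemma~\ref{lem:stage}, only a core child can be too large.
Suppose that a core child $Y$ has more than $\frac34|X|$ vertices.
Then $r_m>0$, and so $q(c)>0$.
For all $u,v\in Y$,
\[
d_X(u,v)\le d_{X_m}(u,v)\le\lambda\delta_m=r_m/8\le q(c)/2.
\]
This has two consequences.
First, $Y$ lies in one strongly connected component of the edges of $G[X]$ of length at most $q(c)/2$, and so $q(c)\ge2\tau$.
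Second, $q(c')\le q(c)/2$ for every $c'\in Y$.
We restart with such a $c'$.
Since $q$ starts at no more than $|X|\tau$, is halved by each restart, and is positive and at least $2\tau$ before each restart, there are at most $\log_2|X|$ restarts.

One attempt consists of two executions of Dijkstra's algorithm, at most $|X|$ stages that cost $\Ot(|X|)$ time each, and at most one application of Lemma~\ref{lem:cover}.
\end{proof}

\paragraph{The layout.}
Each cluster $X$ has a \emph{segment}, which is a sequence of cells that hold vertices of $X$.
If $G[X]$ is not strongly connected, then its segment is the concatenation of the segments of its children, in order.
Otherwise its segment is the concatenation of \emph{zones} $0,1,\dots,m$, defined as follows.
\begin{itemize}
\item For $k<m$, zone $k$ is the segment of $L_k$ followed by the segment of $R_k$. An empty set contributes no cells.
\item If $r_m>0$, then zone $m$ is the concatenation of the segments of the core children, in order.
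\item If $r_m=0$, then zone $m$ has one cell for each vertex of $X_m$.
\end{itemize}
The \emph{tape} is the segment of the root.
Every zone is nonempty, and every vertex of $X$ appears in the segment of $X$.
Notice that $L_k$ and $R_k$ are adjacent on the tape, although $X_{k+1}$ lies between them in the cover.
Because of this, the movement of the head for stage $k$ will be confined to zone $k$, and the number of stages will not affect the overhead.

\begin{lemma}\label{lem:tape}
The tree has depth $O(\log n)$, the tape has $O(n)$ cells, and both can be constructed in $\Ot(n^2)$ time.
\end{lemma}
\begin{proof}
The children of a cluster that is not strongly connected are strongly connected.
Thus, by Lemma~\ref{lem:center}, the size of a cluster is multiplied by at most $\frac34$ every two levels, and the depth is $O(\log n)$.

For a strongly connected cluster $X$, Lemma~\ref{lem:stage} gives $\sum_{k<m}(|L_k|+|R_k|)\le(1+2\beta)(|X|-|X_m|)$, and $1+2\beta\le2^{1/\Lambda}$.
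Together with Lemma~\ref{lem:cover}, this shows that the sizes of the children of $X$, plus the number of cells in zone $m$ if $r_m=0$, sum to at most $2^{1/\Lambda}|X|$.
For any other cluster the children partition $X$.
Over $O(\log n)$ levels, the factors $2^{1/\Lambda}$ multiply to a constant.
Hence the tape has $O(n)$ cells, and the clusters at each depth have total size $O(n)$.
The construction costs $\sum_X\Ot(|X|^2)=\Ot(n^2)$ time.
\end{proof}

\subsection{The Algorithm for One Row}\label{sec:row}
Fix a row $i$ of $S$.
The algorithm maintains a label $y(v)$ for each vertex $v$, initially $s_{iv}-p(v)$.
All cells that hold $v$ share this label.
The goal is to decrease $y(v)$ to
\[
y^*(v)=\min_{u}\{s_{iu}-p(u)+d_V(u,v)\}=(S\star W^*)_{iv}-p(v).
\]
Notice that $y^*(v)\le y^*(u)+d_V(u,v)$ for all $u$ and $v$.

\paragraph{The head.}
Pad the tape with empty cells so that its length $N=O(n)$ is a power of two, and number the cells from $0$.
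For $1\le j<N$, \emph{gap $j$} lies between cells $j-1$ and $j$.
Its \emph{size} $b$ is the largest power of two that divides $j$.
Its two \emph{sides} are the set of vertices in cells $j-b,\dots,j-1$ and the set of vertices in cells $j,\dots,j+b-1$.

The algorithm moves a head along the tape, one cell at a time.
Whenever the head crosses a gap, going from side $U$ to side $U'$, the algorithm performs, simultaneously for all $v\in U'$, the update
\begin{equation}\label{eq:relax}
y(v)\gets\min\Big(y(v),\ \min_{u\in U}\{y(u)+p(u)+w_{uv}\}-p(v)\Big).
\end{equation}
This relaxes every edge from $U$ to $U'$ with respect to the lengths $\ell$.

\paragraph{The procedures.}
The head starts on cell $0$, and the algorithm calls $\Visit(V,\mathbb R)$; see Algorithms~\ref{alg:visit} and~\ref{alg:stage}.
The arguments $I$ and $J$ are nonempty intervals of real numbers, and each of their ends may be open or closed.
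The purpose of $\Visit(X,I)$ is to advance along the shortest paths inside $X$ whose distance values lie in $I$.

The \emph{home cell} of a call $\Visit(X,\cdot)$ is the first cell of the segment of $X$, and the home cell of a call $\Stage(X,k,\cdot,\cdot)$ is the first cell of zone $k$.
Before making a call, the caller moves the head to the home cell of that call.
Before returning, every call moves the head back to its own home cell.
To \emph{sweep} a segment or a zone means to move the head from its first cell to its last cell and back.
Calls to \Visit{} on empty sets are skipped.

\begin{algorithm}[t]
\caption{$\Visit(X,I)$}\label{alg:visit}
\begin{algorithmic}[1]
\STATE sweep the segment of $X$
\IF{$G[X]$ is not strongly connected}
\STATE for each child $Y$ of $X$, in order, call $\Visit(Y,I)$
\ELSE
\STATE $\mu\gets\min_{u\in X}\{y(u)+g(u)\}$
\STATE if $\mu<\infty$ then call $\Stage(X,0,I,\mu)$
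\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Stage(X,k,J,\mu)$}\label{alg:stage}
\begin{algorithmic}[1]
\IF{$r_k=0$}
\STATE sweep zone $k$; set all labels in $X_k$ to $\min_{u\in X_k}y(u)$; sweep zone $k$ again\label{line:zero}
\ELSIF{$J\cap[\mu-r_k,\mu+r_k]\ne\emptyset$}
\FOR{each piece $K$ of $J\cap[\mu-2r_k,\mu+2r_k]$, in increasing order}
\IF{$k<m$}
\STATE call $\Visit(L_k,K)$, then $\Stage(X,k+1,K,\mu)$, then $\Visit(R_k,K)$
\ELSE
\STATE for each core child $Y$ of $X$, in order, call $\Visit(Y,K)$
\ENDIF
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

At stage $k$, a bounded interval is partitioned into \emph{pieces} as follows.
While its length exceeds $\delta_k$, remove a piece of length $\delta_k/2$ from its left end.
What remains is the last piece.
Thus every piece has length at most $\delta_k$, and if the interval is longer than $\delta_k$ then every piece has length at least $\delta_k/2$.

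\paragraph{Correctness.}
If $r_k=0$, then all distances between vertices of $X_k$ are zero, and so $y^*$ is constant on $X_k$.
Therefore both~\eqref{eq:relax} and Line~\ref{line:zero} of \Stage{} preserve the invariant $y\ge y^*$.
Labels never increase.

A path is \emph{tight} if $y^*$ is finite on its vertices and $y^*(v)=y^*(u)+\ell(u,v)$ for each of its edges $(u,v)$.
The \emph{values} of a tight path are the numbers $y^*(v)$ for its vertices $v$.
They are nondecreasing along the path, and the length of the path is its last value minus its first.

A vertex $v$ is \emph{done} once the head has been on a cell holding $v$ at a moment when $y(v)=y^*(v)$.
A vertex $v$ is \emph{ready} if $y(v)=y^*(v)$, or if there is a tight edge $(u,v)$ such that $u$ is done.
Both properties persist once they hold.

\begin{observation}\label{obs:ready}
If $v$ is ready and the head is on a cell holding $v$, then $v$ is done.
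\end{observation}
\begin{proof}
It suffices to consider a tight edge $(u,v)$ such that $u$ is done.
At some earlier moment the head was on a cell holding $u$, and $y(u)=y^*(u)$.
Consider the smallest dyadic interval of cells that contains both that cell and the current cell.
The gap at its midpoint has $u$ on one side and $v$ on the other.
Since that moment the head has crossed this gap in the direction of the current cell, and so~\eqref{eq:relax} gave $y(v)\le y^*(u)+\ell(u,v)=y^*(v)$.
\end{proof}

We say that a call \emph{handles} a tight path if the following holds: if the first vertex of the path is ready when the call starts, then all of its vertices are done when the call returns.
Suppose that a tight path is cut into subpaths, and that these are handled, in order, by successive subcalls of some call.
Then that call handles the whole path, because once the last vertex of a subpath is done, the first vertex of the next subpath is ready.

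\begin{lemma}\label{lem:correct}
Every call $\Visit(X,I)$ handles every tight path in $G[X]$ whose values lie in $I$.
\end{lemma}
\begin{proof}
We use induction on the tree, from the leaves up.
Let $P$ be such a path, and suppose that its first vertex $v_0$ is ready when the call starts.
If $G[X]$ is not strongly connected, then $P$ passes through the children of $X$ in their order, and the claim follows by induction.

Suppose that $G[X]$ is strongly connected.
By Observation~\ref{obs:ready}, $y(v_0)=y^*(v_0)$ after the first sweep.
Let $v$ be any vertex of $P$.
The part of $P$ from $v_0$ to $v$ lies in $G[X]$ and has length $y^*(v)-y^*(v_0)$, so
\[
\mu\le y^*(v_0)+g(v_0)\le y^*(v)+g(v).
\]
In particular $\mu$ is finite.
On the other hand, $y(u)+g(u)\ge y^*(c)$ for every $u\in X$, and so $y^*(v)\le y^*(c)+f(v)\le\mu+f(v)$.
Hence
\begin{equation}\label{eq:near}
|y^*(v)-\mu|\le\rho(v)\qquad\text{for every vertex $v$ of $P$.}
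\end{equation}

We now show, by downward induction on $k$, that every call $\Stage(X,k,J,\mu)$ made during this visit handles every subpath $P'$ of $P$ that lies in $X_k$ and has its values in $J$.
The case $k=0$ proves the lemma.

Suppose that $r_k=0$, and that the first vertex of $P'$ is ready.
After the first sweep of the zone this vertex is done.
Since $y^*$ is constant on $X_k$, the assignment makes $y=y^*$ on all of $X_k$, and after the second sweep all vertices of $X_k$ are done.

Suppose that $r_k>0$.
By~\eqref{eq:near}, the values of $P'$ lie in $J\cap[\mu-r_k,\mu+r_k]$, and so the loop is executed.
Cut $P'$ according to the pieces that contain its values.
The subpath that belongs to a piece $K$ has length at most $\delta_k$.
The calls made for $K$ follow a $\delta_k$-cover of $X_k$, by Lemma~\ref{lem:stage} if $k<m$ and by Lemma~\ref{lem:cover} if $k=m$.
Thus the subpath can be cut further into parts that these calls handle in order, by the two induction hypotheses.
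\end{proof}

Every vertex $v$ with $y^*(v)<\infty$ is the last vertex of a tight path whose first vertex has the correct label initially.
Applying Lemma~\ref{lem:correct} to the root gives the following.

\begin{corollary}\label{cor:correct}
When $\Visit(V,\mathbb R)$ returns, $y=y^*$.
\end{corollary}

\paragraph{Counting the crossings.}
Let $\nu(X)$ be the number of calls $\Visit(X,\cdot)$ in the whole execution for row $i$.
A single visit to $X$ may cause $\Theta(\lambda)$ visits to a child.
The next lemma shows that, nevertheless, the number of visits grows only additively down the tree.

\begin{lemma}\label{lem:pieces}
In the whole execution, each stage of a strongly connected cluster $X$ produces at most $\nu(X)+64\lambda$ pieces.
Consequently $\nu(X)=O(\lambda\log n)$ for every cluster $X$.
\end{lemma}
\begin{proof}
The intervals passed to successive calls $\Visit(X,\cdot)$ are disjoint and appear in increasing order, and the same holds for the successive pieces of each stage.
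This follows by induction down the tree and along the stages.
Indeed, a call passes to each child, or to the next stage, only disjoint subintervals of its own interval, in increasing order.

Fix a stage $k$ with $r_k>0$.
We claim that each of its pieces either has length at least $\delta_k/2$, or equals the interval $I$ of the enclosing call $\Visit(X,I)$.
Consider a call $\Stage(X,k,J,\mu)$ that executes the loop, and let $J'=J\cap[\mu-2r_k,\mu+2r_k]$.
The claim is clear if $J'$ is longer than $\delta_k$.
If $J'\ne J$, then $J$ contains a point within $r_k$ of $\mu$ and a point farther than $2r_k$ from $\mu$, and so $J'$ has length at least $r_k>\delta_k$.
In the remaining case $J$ is the only piece.
Then either $k=0$ and $J=I$, or $J$ is a piece of stage $k-1$ and the claim follows by induction on $k$, since $\delta_{k-1}\ge\delta_k$.

At most $\nu(X)$ pieces of stage $k$ equal the interval of their enclosing visit.
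To count the others, let $\mu_0$ be the value of $\mu$ when stage $k$ produces its first piece.
Since labels never increase, all later values of $\mu$ for $X$ are at most $\mu_0$, and so no piece extends above $\mu_0+2r_k$.
Since the pieces appear in increasing order, none extends below $\mu_0-2r_k$.
The pieces are disjoint, so at most $4r_k/(\delta_k/2)=64\lambda$ of them have length at least $\delta_k/2$.

A child $Y$ of $X$ is visited once for each piece of one stage, or once for each visit to $X$ if $G[X]$ is not strongly connected.
Thus $\nu(Y)\le\nu(X)+64\lambda$.
The root is visited once, and the depth is $O(\log n)$.
\end{proof}

\begin{lemma}\label{lem:crossings}
There is a bound $\kappa=O(\log^5n)$ such that, for every row, the head crosses each gap at most $\kappa$ times.
Apart from the updates~\eqref{eq:relax}, the execution for one row costs $\Ot(n)$ time.
\end{lemma}
\begin{proof}
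Charge each movement to the call that makes it, so that a movement to the home cell of a subcall is charged to the caller.
Fix a gap, and let $e$ be the cell immediately to its left.
Calls for a cluster $X$ keep the head in the segment of $X$.
Hence only the $O(\log n)$ clusters whose segments contain $e$ can be charged for this gap.
Let $X$ be one of them.

A call $\Visit(X,\cdot)$ is charged for one sweep and at most one pass, from left to right and back, over the home cells of the children.
So it crosses the gap $O(1)$ times.

The movements charged to a call $\Stage(X,k,\cdot,\cdot)$ stay within zone $k$ and, if $k<m$, the first cell of zone $k+1$.
Therefore only the stage whose zone contains $e$ can cross the gap.
It does so $O(1)$ times per call and $O(1)$ times per piece: for $k<m$ a piece causes at most three movements, and for $k=m$ it causes one return to the left and one pass over the home cells of the core children.
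By Lemma~\ref{lem:pieces}, this stage has $O(\lambda\log n)$ calls and pieces.

In total, the gap is crossed $O(\lambda\log^2n)=O(\log^5n)$ times.
For the time cost, a visit to $X$ does work proportional to the length of its segment, and a call or a piece of stage $k$ does work proportional to the length of zone $k$, excluding subcalls.
The segments at each depth are disjoint, so Lemmas~\ref{lem:tape} and~\ref{lem:pieces} bound the total by $\Ot(n)$.
\end{proof}

\subsection{The Reduction Algorithm}
We now prove Theorem~\ref{thm:main}.
The algorithm constructs the tape once, and starts $n$ executions of the algorithm of Section~\ref{sec:row}, one for each row of $S$.
Each execution has its own labels and its own head.
When an execution is about to cross a gap, it pauses until its update~\eqref{eq:relax} is served.

The algorithm proceeds in rounds $t=1,2,\dots$.
In round $t$, for each power of two $b\le N/2$ that divides $t$, it serves all executions that were waiting at gaps of size $b$ at the beginning of the round.
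To do so, it groups these executions by gap and direction, and splits each group into batches of $b$ executions, with at most one smaller batch per group.
The executions in a batch have the same sides $U$ and $U'$.
Their vectors $(y(u)+p(u))_{u\in U}$ form the rows of a matrix $A$, and the block product $A\star W[U,U']$, which has size $b$, provides all of their updates.
Each of these executions then continues until its next crossing.

Pausing does not change the course of an execution.
Thus, by Corollary~\ref{cor:correct}, adding $p$ to the final labels gives $S\star W^*$.

\paragraph{Time cost.}
A crossing of a gap of size $b$ is served within $b$ rounds.
There are $N/(2b)$ gaps of size $b$, and an execution crosses each of them at most $\kappa$ times.
Hence all executions finish within
\[
H=\sum_{b}\frac N{2b}\cdot\kappa\cdot b=\tfrac12\kappa N\log_2N
\]
rounds.
Gaps of size $b$ are served in at most $H/b$ of these rounds.
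In each such round there are at most $n\le N$ waiting executions and at most $N/b$ groups, and so there are at most $2N/b$ batches.
The number of block products of size $b$ is therefore at most
\[
\frac Hb\cdot\frac{2N}b=\kappa\log_2N\cdot\Big(\frac Nb\Big)^2=O\Big(\Big(\frac nb\Big)^2\log^6n\Big).
\]

Writing down the input of a block product of size $b$ and reading its output costs $O(b^2)$ time, which is $\Ot(n^2)$ in total.
There are at most $n\kappa N$ crossings, and grouping them costs $\Ot(1)$ time each.
By Lemmas~\ref{lem:tape} and~\ref{lem:crossings}, the remaining work also costs $\Ot(n^2)$ time.
Finally, if $\mathcal T$ is regular then $(N/b)^2\mathcal T(b)\le\mathcal T(N)=O(\mathcal T(n))$ and $n^2=O(\mathcal T(n))$.
Summing over the $O(\log n)$ values of $b$ gives $\Ot(\mathcal T(n))$ time, and completes the proof of Theorem~\ref{thm:main}.

\section{Reducing $d$-Weights APSP to Restricted T-(min,max)-product}\label{sec:weights}
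In this section we prove Theorem~\ref{thm:weights}.
If the entries of $B$ are $\pm\infty$, then
\[
(A\ovee B)_{ij}=\min\{a_{ik}: b_{kj}=-\infty\}.
\]
This operation is also known as the \emph{Boolean (min,+)-product}~\cite{AFJVX25}.
It is recovered from the target version by a standard simultaneous binary search (see, e.g.,~\cite{LPV20,SVX26}).
We include the argument in order to check the promise.

\begin{lemma}\label{lem:binary}
If \restricted{} can be solved in regular time $\mathcal T$, then $A\ovee B$ can be computed in $O(\mathcal T(b)\log 2b)$ time for $A\in(\mathbb R\cup\{\infty\})^{b\times b}$ and $B\in\{-\infty,\infty\}^{b\times b}$.
\end{lemma}
\begin{proof}
Replace the entries of each row of $A$ by their ranks $0,\dots,b-1$ in that row, breaking ties arbitrarily.
Add to $A$ a row and a column with all entries equal to $b$, and add to $B$ a row and a column with all entries equal to $-\infty$.
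Now $C=A\ovee B$ has entries in $\{0,\dots,b\}$.
For an original pair $(i,j)$, the entry $c_{ij}$ is the rank of the required minimum, or $b$ if the minimum is over the empty set.

Let $A^{(h)}=\lfloor A/2^h\rfloor$ and $C^{(h)}=\lfloor C/2^h\rfloor=A^{(h)}\ovee B$.
For $h=\lceil\log_2(b+1)\rceil$ we have $C^{(h)}=0$.
Each entry of $C^{(h)}$ is either equal to the corresponding entry of $2C^{(h+1)}$ or larger by one.
Thus $(A^{(h)},B,2C^{(h+1)})$ satisfies the promise of Definition~\ref{def:restricted}, and one call determines $C^{(h)}$ from $C^{(h+1)}$.
\end{proof}

\paragraph{Block products in $d$-weights graphs.}
Let $z_1(u),\dots,z_d(u)$ be a list of real numbers that contains the weights of all edges leaving $u$.
Given a block product $A\star W[U,U']$, define for each $h\in\{1,\dots,d\}$
\[
a^{h}_{iu}=a_{iu}+z_h(u),\qquad
b^{h}_{uv}=\begin{cases}-\infty,&\text{if }w_{uv}=z_h(u),\\ \infty,&\text{otherwise.}\end{cases}
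\]
Then $A\star W[U,U']$ is the entrywise minimum of the $d$ products $A^h\ovee B^h$.
After padding with $\infty$, Lemma~\ref{lem:binary} shows that a block product of size $b$ costs $O(d\,\mathcal T(b)\log2b)$ time.
This bound is regular.
By Theorem~\ref{thm:main}, seeded APSP costs $\Ot(d\,\mathcal T(n))$ time whenever a potential is known, and in particular for nonnegative real weights.

\paragraph{Negative weights.}
Suppose that the weights are polynomially bounded integers.
Apply Lemma~\ref{lem:negative} to each strongly connected component, and let $Z$ be the union of the components that contain a negative cycle.
The $(i,v)$ entry of the output is $-\infty$ if and only if there are vertices $u\in V$ and $z\in Z$ such that $s_{iu}<\infty$, $u$ reaches $z$, and $z$ reaches $v$.
We find these entries by solving seeded APSP twice on $G$ with all weights set to zero.
The first instance has seeds $S$.
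The second has as its seeds the output of the first, with all columns outside $Z$ set to $\infty$.

For any other entry, no walk that contributes to it meets $Z$.
So we delete the edges incident to $Z$, set the seeds in $Z$ to $\infty$, obtain a potential from Lemma~\ref{lem:negative}, and solve the resulting instance.
The total cost is $\Ot(d\,\mathcal T(n))$, which proves the first part of Theorem~\ref{thm:weights}.

\paragraph{The converse.}
Given an instance $(A,B,T)$ of Definition~\ref{def:restricted}, construct a graph with vertices $u_1,\dots,u_n,v_1,\dots,v_n$, and with an edge $(u_k,v_j)$ of weight $1$ whenever $b_{kj}=-\infty$.
For $i\le n$, row $i$ of $S$ has $a_{ik}$ in column $u_k$.
All other seeds are $\infty$.
The $(i,v_j)$ entry of $S\star W^*$ is $(A\ovee B)_{ij}+1$, and we compare it with $t_{ij}+1$.
This costs $O(\mathcal T(2n))=O(\mathcal T(n))$ time, which proves the second part.

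\newpage
\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
We describe a recursive procedure $\Cover(U)$, in which $\delta$ stays fixed.
Let $s=|U|$.
If $s=0$ the output is the empty sequence, and if $s=1$ it is $(U)$.

Otherwise pick any $c\in U$, and let $B_t=\{v\in U: d_U(c,v)\le t\delta\}$.
Let $t\ge0$ be the smallest integer with $|B_{t+1}|\le(1+\beta)|B_t|$.
Since $|B_t|\ge(1+\beta)^t$, we have $t+1\le\lambda/2$.
Write $B^+=B_t$ and $C^+=B_{t+1}$.
Define $B^-\subseteq C^-$ in the same way, using the distances $d_U(v,c)$.
The output is the following concatenation.
\begin{enumerate}
\item If $|C^+|\le|C^-|$ and $|C^+|\le\frac34s$: \quad $\Cover(U\setminus B^+)$, $\Cover(C^+)$.
\item If $|C^-|<|C^+|$ and $|C^-|\le\frac34s$: \quad $\Cover(C^-)$, $\Cover(U\setminus B^-)$.
\item Otherwise: \quad $\Cover(U\setminus B^+)$, the set $M=C^+\cap C^-$, $\Cover(C^+\setminus B^-)$.
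\end{enumerate}
Every recursive call is on a smaller set, because $c\in B^+\cap B^-$.
In the third case both $C^+$ and $C^-$ have more than $\frac34s$ vertices, and so $|M|>s/2$.

\paragraph{Covering the paths.}
Let $P$ be a path in $G[U]$ of length at most $\delta$.
The part of $P$ before its first vertex in $B^+$ lies in $U\setminus B^+$, and the rest of $P$ lies in $C^+$.
This is the cut that is needed in the first case.
Symmetrically, the part of $P$ after its last vertex in $B^-$ lies in $U\setminus B^-$, and the rest lies in $C^-$.
This is the cut for the second case.
In the third case, apply the first cut to $P$, and the second cut to the part that lies in $C^+$.
The three parts lie in $U\setminus B^+$, $M$ and $C^+\setminus B^-$, respectively.
In all cases each nonempty part has length at most $\delta$, so by induction the output is a $\delta$-cover.

\paragraph{Diameter.}
Every output set is a single vertex or a set $M$.
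For $u,v\in M$ we have $d_U(u,v)\le d_U(u,c)+d_U(c,v)\le\lambda\delta$, where $U$ is the argument of the call that outputs $M$.
Distances in the original set are no larger.

\paragraph{Total size.}
Let $\eta=8\beta=1/\Lambda^2\le1$.
We show by induction that the output has total size at most $s^{1+\eta}$.
This suffices, since $s^\eta\le n^\eta\le2^{1/\Lambda}$.

In the first case the total size is at most
\[
(s-|B^+|)\,s^\eta+(1+\beta)|B^+|\,(3s/4)^\eta\le s^{1+\eta},
\]
because $(1+\beta)(3/4)^{8\beta}\le1$.
The second case is symmetric.

In the third case,
\[
|U\setminus B^+|+|M|+|C^+\setminus B^-|\le s+|C^+\setminus B^+|+|C^-\setminus B^-|\le s+2\beta s.
\]
Hence the total size is at most
\[
(s+2\beta s-|M|)\,s^\eta+|M|=s^{1+\eta}+s^\eta\big(2\beta s-|M|(1-s^{-\eta})\big).
\]
The last term is not positive, because $|M|>s/2$ and $1-s^{-\eta}\ge1-2^{-\eta}\ge\eta/2=4\beta$.

\paragraph{Time cost.}
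Run Dijkstra's algorithm from $c$ in $G[U]$ and in its reverse, in lockstep.
In one step each search settles one vertex, at a cost of $O(s)$ time.
A search recognizes that a ball is complete when the next distance exceeds its radius.
Thus the forward search determines $B^+$ and $C^+$ after exactly $|C^+|$ steps, and the backward search determines $B^-$ and $C^-$ after exactly $|C^-|$ steps.
If one of them finishes within $\frac34s$ steps, then we stop both and apply the first or the second case.
Otherwise we complete both.
Apart from recursion, a call therefore costs $\Ot(s|C|)$ time, where $C$ is $C^+$, $C^-$ or $M$ in the three respective cases.

Let $s_0$ be the size of the original set.
Charge each vertex of $C$ to one of its occurrences in the output of $\Cover(C)$, or in the third case to its occurrence in $M$.
In the first two cases $|C|\le\frac34s$, so each occurrence is charged $O(\log n)$ times.
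There are at most $2s_0$ occurrences.
Hence the sizes $|C|$ sum to $O(s_0\log n)$, and the total time is $\Ot(s_0^2)$.\qed

\section{Time Cost of Corollary~\ref{cor:time}}\label{app:time}
For every $0\le t\le1$, the algorithm of Barr et al.~\cite{BKPR19} solves \restricted{} deterministically in $n^{\max\{2+t,\ \omega(2-t,1,1)\}+o(1)}$ time.
Uzna\'nski~\cite[Corollary 1.2]{Uznanski26} proves that
\[
\omega(k,1,1)=\omega(1,k,1)\le1+k+\frac1{4k}\qquad\text{for }k\ge\frac12.
\]
Take $k=2-t=(3+\sqrt7)/4$.
Then $8k^2-12k+1=0$, and so
\[
1+k+\frac1{4k}=4-k=2+t=\frac{13-\sqrt7}4=2.58856\ldots
\]
Thus Theorem~\ref{thm:weights} applies with $\mathcal T(n)=O(n^{2.58858})$, and gives the bound $O(d\,n^{2.5886})$.

For comparison, the node-weighted algorithm of~\cite{AFJVX25} has exponent $3-3\gamma$, where $3-4\gamma=\omega(1+2\gamma,1,1)$.
Substituting the same upper bound on $\omega$ gives $48\gamma^2+16\gamma-3=0$, so $\gamma=0.13379\ldots$ and $3-3\gamma=2.5986\ldots$.

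\end{document}
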